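# MONOTONICITY OF THE ERROR IN ESTIMATING A PARAMETER OF AN UNKNOWN INFORMATION SOURCE

Claude

*Autonomous unpublished manuscript*

> Kieffer showed that an upper semicontinuous affine parameter $F$ of an ergodic finite-alphabet source has consistent estimators whose bias decreases with the sample size. We ask whether the mean absolute error can be made to decrease too. Allowing randomization, we find for every $F$ the least $C$ such that some consistent estimator never has an error greater than $C$ times an earlier error, whatever the source. If $F$ is upper semicontinuous and convex, then $C\le2$. For the entropy, $C=2$. Among $\bar d$-continuous parameters, $C=1$ exactly for the continuous affine ones. For $\bar d$-continuous $F$, the supremum of $C$ over all perturbations of $F$ by linear combinations of block probabilities is $1$, $2$ or $\infty$. It is finite exactly when $F$ or $-F$ is the restriction of an upper semicontinuous convex function on the stationary sources.

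*Key words and phrases.* Ergodic source, monotone risk, entropy estimation, upper semicontinuous convex function, ergodic decomposition.

Fix a finite alphabet $A$ of size $a\ge2$. Write $X_1,X_2,\dots$ for the coordinate process on $A^\infty$, $X^n$ for $(X_1,\dots,X_n)$, and $T$ for the shift. In the weak topology the stationary sources form a compact convex set $\mathcal P$. The ergodic ones form the subset $\mathcal P_e$, and $m_\rho$ denotes the probability measure on $\mathcal P_e$ giving the ergodic decomposition of $\rho\in\mathcal P$.

A *parameter* is a function $F:\mathcal P_e\to R$. Let $\mathcal U$ be the class of parameters which extend to a real upper semicontinuous convex function on $\mathcal P$. We call $F$ *continuous affine* if it extends to a weakly continuous affine function on $\mathcal P$. The simplest examples are the *block averages* $G(\mu)=E_\mu g(X^N)$. Ornstein's distance $\bar d(\mu,\nu)$ is the least value of $\Pr[X_1\ne X_1']$ over stationary couplings of $\mu$ and $\nu$. Weakly continuous parameters are $\bar d$-continuous, and so is the entropy $H$ (see Shields (1996)).

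Kieffer (1979, Theorem 2) proved that every member of $\mathcal U$ can be estimated in $L^1$ mean. For upper semicontinuous affine $F:\mathcal P\to R$ he proved more. There are functions $W_n:A^n\to R$ such that $W_n(X^n)\to F(\mu)$ in $L^1(\mu)$ for all $\mu\in\mathcal P_e$, and

$$E_\rho W_n(X^n)\downarrow F(\rho),\qquad\rho\in\mathcal P.\tag{1}$$

So a further observation never increases the bias. Can the same be arranged for the error itself? If not, by how much must the error be allowed to rise?

Fix $1\le p<\infty$; the main case is $p=1$. An *estimator* is a variable $Y_n=Y_n(X^n,U)$, where $U$ is uniform on $[0,1]$ and independent of the source, and $E|Y_n(x,U)|^p<\infty$ for each $x\in A^n$. It is *nonrandomized* if it ignores $U$. Its *error* is

$$r_n(\mu)=E_\mu|Y_n-F(\mu)|^p,\qquad\mu\in\mathcal P_e.$$

The sequence $\{Y_n\}$ is *consistent* if $r_n(\mu)\to0$ for all $\mu\in\mathcal P_e$. Let $\kappa_p(F)$ be the infimum of the numbers $C\ge1$ for which some consistent sequence satisfies

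$$r_m(\mu)\le C\,r_n(\mu)\qquad\text{for all } m\ge n\ge1\text{ and all }\mu\in\mathcal P_e.\tag{2}$$

If there is no such $C$, put $\kappa_p(F)=\infty$.

For bounded Borel $F$, let $\Gamma$ be the closure in $\mathcal P\times R$ of the graph $\Gamma_e=\{(\mu,F(\mu)):\mu\in\mathcal P_e\}$, and put

$$\Phi(\rho,t)=\int|F(\nu)-t|^p\,dm_\rho(\nu).$$

Let $\Phi^*$ be the least upper semicontinuous majorant of $\Phi$ on $\Gamma$. One may think of $(\rho,t)\in\Gamma$ as an ergodic source with parameter near $t$ which imitates $\rho$ for a long time. While the imitation lasts, a consistent estimator reports the value of $F$ on the component it seems to be observing, and its error is near $\Phi(\rho,t)$.

Our results are the following five theorems.

**THEOREM 1.** *Let $F$ be any parameter and let $C\ge1$. A consistent sequence satisfying (2) exists if and only if $F$ is bounded and Borel and $\Phi^*\le C\Phi$ on $\Gamma$. In particular, $\kappa_p(F)$ is attained when it is finite.*

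**THEOREM 2.** *Let $p=1$ and $F\in\mathcal U$. There is a nonrandomized consistent sequence such that, for every $\mu\in\mathcal P_e$, the bias $b_n(\mu)=E_\mu Y_n-F(\mu)$ decreases to $0$ and*

$$\sum_{m\ge n}\big(r_{m+1}(\mu)-r_m(\mu)\big)^+\le b_n(\mu)\le r_n(\mu),\qquad n=1,2,\dots.$$

*Hence $\kappa_1(F)\le2$.*

Call $\mathcal K\subset\mathcal P$ *extremal* if it contains $\rho$ and $\sigma$ whenever it contains a proper mixture of them. The closed extremal sets are those treated in Kieffer's Corollary 1.

**THEOREM 3.** *Suppose $F$ is $\bar d$-continuous, or is the indicator of a set $E\subset\mathcal P_e$. Then $\kappa_p(F)=1$ if and only if there is a consistent sequence for which each $r_n(\mu)$ is nonincreasing from some $n=n(\mu)$ on. Moreover:*

(a) *If $F$ is $\bar d$-continuous, this happens if and only if $F$ is bounded and Borel and $|F-t|^p\in\mathcal U$ for every value $t$ of $F$. For $p=1$ it happens if and only if $F$ is continuous affine.*

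(b) *If $F=I_E$, it happens if and only if $E$ or $\mathcal P_e\setminus E$ has the form $\mathcal K\cap\mathcal P_e$ with $\mathcal K$ closed and extremal.*

Adding a block average to $F$ changes neither its estimability nor its convexity. Put

$$\kappa_p^*(F)=\sup\{\kappa_p(F+G):G\text{ a block average}\}.$$

The next theorem is a converse to Theorem 2. It recovers Kieffer's hypothesis from the behavior of the error.

**THEOREM 4.** *Let $F$ be $\bar d$-continuous. Then*

$$\kappa_1^*(F)=\begin{cases}1&\text{if $F$ is continuous affine,}\\2&\text{if exactly one of $F,-F$ is in $\mathcal U$,}\\\infty&\text{if neither is in $\mathcal U$.}\end{cases}$$

*These cases are exhaustive. For $p>1$, $\kappa_p^*(F)$ is $1$ if $F$ is continuous affine, and is $\infty$ otherwise.*

**THEOREM 5.** *Let $\{Y_n\}$ be any consistent sequence of estimators of the entropy $H$.*

(a) *There is a single $\mu\in\mathcal P_e$ with the following property. For every $C<2$ if $p=1$, and for every finite $C$ if $p>1$, there are arbitrarily large $n$ such that $r_m(\mu)>Cr_n(\mu)$ for some $m>n$.*

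(b) *Let $p=1$. Given $\varepsilon>0$ and $N$, there are $m>n\ge N$ and a finite-order Markov source $\mu$ with positive transition probabilities such that*

$$r_n(\mu)<\tfrac14\log a+\varepsilon,\qquad r_m(\mu)>\tfrac12\log a-\varepsilon.$$

*Thus $\kappa_1(H)=2$, and $\kappa_p(H)=\infty$ for $p>1$.*

For independent observations, Devroye, Györfi and Lugosi (1996) conjectured that no universally consistent classification rule has monotone expected error. Pestov (2022) disproved this. Bousquet et al. (2022) then showed that every classification rule can be made monotone at small cost. Viering, Mey and Loog (2019) posed the problem for other losses, and Mhammedi (2021) obtained monotonicity with high probability. Apart from (1), we know of no result of this kind for arbitrary ergodic sources. Theorems 3 and 5 show that for such sources monotonicity is exceptional, even if it is required only eventually.

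We borrow two ideas. Bousquet et al. spoil a rule slightly in order to make room for later improvement, and Lemma 3 below does the same. Ryabko (2012) obtains necessary conditions for testing by passing to limits of ergodic sources and decomposing them, as we do in Lemma 2. The sets $\mathcal K\cap\mathcal P_e$ of Theorem 3(b) also occur in his criterion for tests of prescribed level.

All our negative results allow randomization. The estimators supplied by Theorem 1, and hence those giving the constant $1$ in Theorems 3 and 4, use it. They may also leave the range of $F$, so Theorem 3(b) is not a statement about the error probabilities of tests.

Here are a corollary and some examples.

**COROLLARY.** *A weakly continuous $F:\mathcal P\to R$ is convex or concave if and only if $\kappa_1^*(F)<\infty$.*

**PROOF.** By Theorem 4, it is enough to show that $F$ is convex if it agrees on $\mathcal P_e$ with an upper semicontinuous convex $\tilde F$. Since $\mathcal P_e$ is dense, $F\le\tilde F$. So $F$ satisfies the convexity inequality for pairs of ergodic sources, and by continuity for all pairs. ∎

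**EXAMPLES.** 1. For a block average $E_\mu g(X^N)$, average $g$ over the first $2^k$ positions, with $k$ as large as the sample permits. By Jensen's inequality the error is nonincreasing for $n\ge N$. On the other hand, Theorem 3(a) shows that every consistent estimator of $\mu(X_1=1)^2$ has, on some binary source, a mean absolute error which rises infinitely often.

2. Let $G$ be a nonconstant block average. Let $\varphi:R\to R$ be increasing, bi-Lipschitz, and not affine on the range of $G$. Applying $\varphi$ to monotone estimators of $G$, and using Theorem 3(a), we get
$$1<\kappa_1(\varphi\circ G)\le\operatorname{Lip}(\varphi)\operatorname{Lip}(\varphi^{-1}).$$
So $\kappa_1$, unlike $\kappa_1^*$, is not confined to three values on $\bar d$-continuous parameters.

3. Let $A=B\times B$ with $|B|\ge2$, and let $F$ be the mutual information rate of the two coordinates. As a combination of three entropies, $F$ is estimable in the mean. Periodic sources are dense and have $F=0$, so $\mathcal P\times\{0\}\subset\Gamma$. Let $\{\xi_i\}$ be independent and uniform on $B$, and let $\mu_k$ be the law of $\{(\xi_i,\xi_{i+k})\}$. Then $\mu_k$ tends to the uniform memoryless source $\lambda$. We have $\Phi(\mu_k,0)=(\log|B|)^p$ and $\Phi(\lambda,0)=0$. By Theorem 1, $\kappa_p(F)=\infty$ for all $p$.

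We turn to the proofs of the theorems.

**DEFINITIONS.** Metrize $\mathcal P$ by $d(\rho,\sigma)=\sum_N2^{-N}\|\rho_N-\sigma_N\|$, where $\|\rho_N-\sigma_N\|\in[0,1]$ is the variation distance between the laws of $X^N$. Then $d(\mu,(1-w)\mu+w\rho)\le w$. The set $\mathcal P_e$ is a dense $G_\delta$ in $\mathcal P$, and the periodic ergodic sources are dense (Parthasarathy (1961)).

Fix a Borel map $x\mapsto\nu_x$ from $A^\infty$ to $\mathcal P_e$ such that $\nu_x=\nu$ a.s. $[\nu]$ for each $\nu\in\mathcal P_e$. For bounded Borel $F$ put

$$\hat F(\rho)=\int F\,dm_\rho=\int F(\nu_x)\,d\rho(x).$$

Then $\hat F$ is affine. More generally, $\int\hat F\,dq=\hat F(\rho)$ whenever the probability measure $q$ on $\mathcal P$ has barycenter $\rho$.

Let $M\ge1$ be a bound for $|F|$. On $[-M,M]^2$ the function $|y-t|^p$ is Lipschitz in each variable, with constant $L=p(2M)^{p-1}$. Hence $\Phi$ is affine in $\rho$ and $L$-Lipschitz in $t$. It vanishes on $\Gamma_e$.

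The *fiber* over $\rho$ is $\{t:(\rho,t)\in\Gamma\}$. It is compact, and it is nonempty because $\mathcal P_e$ is dense. For an estimator $Y$ put $R_Y(\rho,t)=E_\rho|Y-t|^p$, a continuous function on $\mathcal P\times R$. We write $R_n$ for $R_{Y_n}$, so that $r_n(\mu)=R_n(\mu,F(\mu))$.

**LEMMA 1.** *If $\{Y_n\}$ is consistent, then $\sup_{n,\rho}E_\rho|Y_n|^p<\infty$. The parameter $F$ is bounded and Borel, and has a point of weak continuity on $\mathcal P_e$.*

**PROOF.** The closed sets $\{\rho:E_\rho|Y_n|^p\le j\text{ for all }n\}$, $j=1,2,\dots$, cover $\mathcal P_e$. By Baire's theorem one of them has an interior point $\sigma$. For some $w>0$ that set contains $(1-w)\sigma+w\rho$ for all $\rho\in\mathcal P$. Hence $E_\rho|Y_n|^p\le j/w$ for all $n$ and $\rho$. Now $F(\mu)=\lim E_\mu Y_n$ is a bounded pointwise limit of continuous functions on the Polish space $\mathcal P_e$, and the other assertions follow. ∎

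**LEMMA 2.** *Let $\{Y_n\}$ be consistent, and define the closed sets*

$$D(N,C)=\{z\in\Gamma:R_m(z)\le CR_n(z)\text{ for all }m\ge n\ge N\}.$$

(a) *$R_n\to\Phi$ pointwise.*

(b) *$\Gamma_e$ is a dense $G_\delta$ in $\Gamma$.*

(c) *$\Phi^*\le C\Phi$ on the interior of $D(N,C)$ relative to $\Gamma$.*

**PROOF.** (a) Draw $\nu$ from $m_\rho$ and then the sample from $\nu$. Minkowski's inequality gives

$$|R_n(\rho,t)^{1/p}-\Phi(\rho,t)^{1/p}|\le\Big(\int r_n\,dm_\rho\Big)^{1/p}.$$

The right side tends to $0$ by Lemma 1 and bounded convergence.

(b) By (a), $\Gamma_e$ consists of the $(\rho,t)\in\Gamma$ with $\rho\in\mathcal P_e$ and $\liminf R_n(\rho,t)=0$. Both conditions define $G_\delta$ sets. Density holds by the definition of $\Gamma$.

(c) Letting $m\to\infty$, we get $\Phi\le CR_n$ on $D(N,C)$ for $n\ge N$. Since $R_n$ is continuous, $\Phi^*\le CR_n$ on the interior. Now let $n\to\infty$. ∎

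We need the minimax theorem of Kneser (1952). It says that $\inf_y\sup_x\Psi=\sup_x\inf_y\Psi$ if $x$ ranges over a compact convex set, $y$ ranges over a convex set, and the real function $\Psi(x,y)$ is affine in each variable and upper semicontinuous in $x$.

**LEMMA 3.** *Let $F$ be bounded and Borel. Let $g$ be bounded and upper semicontinuous on $\Gamma$, let $h$ be continuous on $\Gamma$, and suppose $g\le\Phi\le h-\delta$ with $\delta>0$. Then some estimator $Y$, based on finitely many symbols, satisfies $g<R_Y<h$ on $\Gamma$.*

**PROOF.** Let $\mathcal R$ be the set of functions $R_Y$ on $\Gamma$, where $Y$ is based on finitely many symbols and $|Y|\le M$. Randomization makes $\mathcal R$ convex. For positive measures $\pi_0,\pi_1$ on $\Gamma$ whose sum $\pi$ has mass one, and for $S\in\mathcal R$, put

$$\Psi(\pi_0,\pi_1;S)=\int(g-S)\,d\pi_0+\int(S-h+\delta)\,d\pi_1.$$

Fix $\pi_0,\pi_1$ and let $\bar\rho=\int\rho\,d\pi(\rho,t)$. By martingale convergence there are functions $y_i(X^i)$, bounded by $M$, which tend to $F(\nu_x)$ in $L^1(\bar\rho)$. Since $\Phi(\rho,t)=\int|F(\nu_x)-t|^p\,d\rho(x)$,

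$$\int|R_{y_i}-\Phi|\,d\pi\le L\int|y_i-F(\nu_x)|\,d\bar\rho(x)\to0.$$

Hence $\inf_S\Psi\le0$ for every $(\pi_0,\pi_1)$. By the minimax theorem, for each $\varepsilon\in(0,1)$ there is $S\in\mathcal R$ with

$$g-\varepsilon<S<h-\delta+\varepsilon\quad\text{on }\Gamma.$$

Take an estimator corresponding to $S$. With probability $\varepsilon$, independently, replace its value by $3M+1$, and call the result $Y$. On $\Gamma$ we have $0\le S\le(2M)^p$ and

$$(2M)^p+1\le|3M+1-t|^p\le K,\qquad K=(4M+1)^p.$$

Therefore $S+\varepsilon\le R_Y\le S+K\varepsilon$. It suffices to take $(K+1)\varepsilon\le\delta$. ∎

**PROOF OF THEOREM 1.** If (2) holds, the closed set $D(1,C)$ contains $\Gamma_e$, and so equals $\Gamma$. Necessity follows from Lemmas 1 and 2(c).

Conversely, suppose $\Phi^*\le C\Phi$. Choose continuous functions $\varphi_j\downarrow\Phi^*$ on $\Gamma$. We construct estimators $Z_0,Z_1,\dots$ such that $S_j=R_{Z_j}$ satisfies $CS_j>\Phi^*$. Start with the constant $Z_0=3M+1$. Given $Z_0,\dots,Z_{j-1}$, put

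$$h_j=\min\{\varphi_j+1/j,\;CS_0,\dots,CS_{j-1}\}.$$

The function $h_j-\Phi^*$ is positive and lower semicontinuous on the compact set $\Gamma$. So it is bounded away from zero. Since $\Phi^*/C\le\Phi\le\Phi^*$, Lemma 3 gives $Z_j$ with $\Phi^*/C<S_j<h_j$.

Thus $S_k<CS_j$ for $k>j$. On $\Gamma_e$ we have $\Phi^*\le C\Phi=0$, so $S_j\to0$ there. Choose $1=n_0<n_1<\cdots$ so that $Z_j$ uses at most $n_j$ symbols, and let $Y_n=Z_j$ for $n_j\le n<n_{j+1}$. This sequence is consistent and satisfies (2). ∎

Members of $\mathcal U$ are bounded and Borel, by Kieffer's theorem and Lemma 1. The next lemma is a form of a classical fact about Choquet simplices (see Phelps (2001)).

**LEMMA 4.** *For a bounded Borel parameter $F$, the following are equivalent:*

(a) *$F\in\mathcal U$;*

(b) *$t\le\hat F(\rho)$ for all $(\rho,t)\in\Gamma$;*

(c) *$\hat F$ is upper semicontinuous.*

*In particular, $F$ is continuous affine if and only if $F$ and $-F$ are both in $\mathcal U$.*

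**PROOF.** Assume (a), and let $\tilde F$ be an upper semicontinuous convex extension. It is a decreasing limit of continuous convex functions (Kieffer (1979), Lemma 6), so it satisfies Jensen's inequality. Thus $t\le\tilde F(\rho)\le\hat F(\rho)$ on $\Gamma$, which is (b).

Assume (b), and let $\rho_k\to\rho$. Let $\pi_k$ be the image of $m_{\rho_k}$ under $\nu\mapsto(\nu,F(\nu))$. Any subsequence has a further subsequence along which $\pi_k$ converges weakly to some $\pi$ on $\Gamma$. The first marginal of $\pi$ has barycenter $\rho$, so along that subsequence

$$\hat F(\rho_k)=\int t\,d\pi_k\to\int t\,d\pi\le\int\hat F(\sigma)\,d\pi(\sigma,t)=\hat F(\rho).$$

This gives (c). Finally, (c) implies (a) because $\hat F$ is an affine extension of $F$. ∎

**PROOF OF THEOREM 2.** By Lemma 4 we may apply Kieffer's theorem to $\hat F$, obtaining a consistent sequence $\{W_k\}$ which satisfies (1) for $\hat F$. After adding $1/k$ to $W_k$, we may assume that $E_\rho(W_k-W_{k+1})\ge\delta_k>0$ for all $\rho\in\mathcal P$.

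Write $A_Nf=N^{-1}\sum_{i<N}f\circ T^i$. If $f$ is continuous on $A^\infty$ and $E_\rho f>0$ for all $\rho\in\mathcal P$, then $A_Nf\ge0$ everywhere for all large $N$. Otherwise a limit of empirical measures would be a stationary $\rho$ with $E_\rho f\le0$.

Put $Z_1=W_1$. Suppose $Z_k$ is an average of finitely many shifts of $W_k$. Apply the preceding remark to $f=Z_k-W_{k+1}$, and choose $N$ so that

$$Z_{k+1}:=A_NW_{k+1}\le A_NZ_k\quad\text{everywhere}.$$

Let $\mu\in\mathcal P_e$ and $t=F(\mu)$. The function $y\mapsto(y-t)^+$ is nondecreasing and convex, so stationarity gives

$$E_\mu(Z_{k+1}-t)^+\le E_\mu(Z_k-t)^+.$$

Also $E_\mu Z_k=E_\mu W_k\downarrow t$, and $E_\mu|Z_k-t|\le E_\mu|W_k-t|\to0$.

Choose $1=n_1<n_2<\cdots$ so that $Z_k$ depends only on $X^{n_k}$, and let $Y_n=Z_k$ for $n_k\le n<n_{k+1}$. Then $b_n\downarrow0$, and $r_n+b_n=2E_\mu(Y_n-t)^+$ is nonincreasing. Hence $(r_{m+1}-r_m)^+\le b_m-b_{m+1}$. Sum over $m\ge n$, and note that $b_n\le r_n$. ∎

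**REMARK.** For the entropy the construction can be made explicit. Let $Q$ be a probability measure on $A^\infty$ such that $-n^{-1}\log Q(X^n)$ is a consistent estimator of $H$. Put $\ell_0\equiv\log(2a)$ on $A$, and for words $x,y$ of length $2^{k-1}$ put

$$\ell_k(xy)=\min\{\ell_{k-1}(x)+\ell_{k-1}(y),\;-\log Q(xy)+\log4\}.$$

By induction the Kraft sum of $\ell_k$ is at most $\frac12$. Thus $Z_k=2^{-k}\ell_k$ has $E_\mu Z_k\ge H(\mu)$, and $Z_k$ is at most the average of two shifts of $Z_{k-1}$. Its error is at most $2E_\mu(Z_k-H(\mu))^+$. This is at most twice the error of the given estimator at time $2^k$, plus $2^{1-k}\log4$. So the conclusion of Theorem 2 holds with $n_k=2^k$, and the given rate of convergence is kept along these times.

**LEMMA 5.** *Let $\mu,\nu\in\mathcal P_e$ and $0<\theta<1$. There are $\lambda_w\in\mathcal P_e$, $0\le w\le1$, with $\lambda_0=\mu$, $\lambda_1=\nu$, and*

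$$\bar d(\lambda_w,\lambda_{w'})\le|w-w'|,\qquad d\big(\lambda_w,(1-w)\mu+w\nu\big)\le2\theta.$$

*Consequently, if $F$ is bounded and $\bar d$-continuous, every fiber of $\Gamma$ is an interval.*

**PROOF.** Let $\{(X_i,X_i')\}$ be an ergodic coupling of $\mu$ and $\nu$; almost every ergodic component of $\mu\times\nu$ will do. Independently, let $\{V_i\}$ be the stationary chain on $[0,1]$ which at each step is redrawn uniformly with probability $\theta$, and otherwise stays fixed. This chain is mixing, so the triple process is ergodic.

Let $\lambda_w$ be the law of the process which equals $X_i'$ when $V_i<w$ and $X_i$ otherwise. The first inequality is immediate. If we used $V_1$ in place of every $V_i$, we would get the law $(1-w)\mu+w\nu$. The first $N$ symbols would change with probability at most $N\theta$. This gives the second inequality.

Now let $t<y<t'$, with $t,t'$ in the fiber over $\rho$. Choose ergodic $\mu_k,\nu_k\to\rho$ with $F(\mu_k)<y<F(\nu_k)$, and join them as above with $\theta=1/(k+1)$. Each path contains a source at which $F=y$, and these sources tend to $\rho$. ∎

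**LEMMA 6.** *Let $F$ be bounded and Borel, and $\bar d$-continuous at $\mu\in\mathcal P_e$. Put $t_0=F(\mu)$. If $\Phi^*=\Phi$ on a neighborhood of $(\mu,t_0)$ in $\Gamma$, then $\Phi(\cdot,t_0)$ is upper semicontinuous on all of $\mathcal P$.*

**PROOF.** Let $\omega(w)=\sup\{|F(\lambda)-t_0|:\lambda\in\mathcal P_e,\ \bar d(\lambda,\mu)\le w\}$, so that $\omega(w)\to0$ as $w\to0$. For any $\sigma\in\mathcal P$, the fiber over $(1-w)\mu+w\sigma$ contains a point within $\omega(w)$ of $t_0$. To see this, apply Lemma 5 to $\mu$ and to ergodic sources tending to $\sigma$, with $\theta\to0$.

Suppose $\rho_k\to\rho$ and $\Phi(\rho_k,t_0)\to\Lambda$. Fix a small $w>0$, and choose

$$z_k=((1-w)\mu+w\rho_k,\;t_k)\in\Gamma,\qquad|t_k-t_0|\le\omega(w).$$

Along a subsequence, $z_k\to z=((1-w)\mu+w\rho,t)$. If $w$ is small enough, $z$ lies in the given neighborhood, so $\limsup\Phi(z_k)\le\Phi(z)$. But

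$$\Phi(z_k)=(1-w)|t_0-t_k|^p+w\,\Phi(\rho_k,t_k),$$

and similarly for $z$. The first terms cancel in the limit, leaving $\limsup\Phi(\rho_k,t_k)\le\Phi(\rho,t)$. Hence $\Lambda\le\Phi(\rho,t_0)+2L\omega(w)$. Let $w\to0$. ∎

**PROOF OF THEOREM 3.** If $\kappa_p(F)=1$, Theorem 1 gives a consistent sequence with nonincreasing error. It remains to show that eventual monotonicity implies the conditions in (a) and (b), and that these conditions imply $\kappa_p(F)=1$.

Suppose some consistent sequence has eventually nonincreasing error on every source. Then $F$ is bounded and Borel, and the sets $D(N,1)$ cover $\Gamma_e$. By Lemma 2(b) and Baire's theorem, the union $O$ of their interiors is dense in $\Gamma$. By Lemma 2(c), $\Phi^*=\Phi$ on $O$. Note that $O\cap\Gamma_e$ is dense in $\Gamma_e$.

(a) Let $J$ be the closure of the range of $F$. By Lemma 6, $\Phi(\cdot,t)$ is upper semicontinuous for a dense set of $t\in J$. The Lipschitz bound extends this to all $t\in J$. Since $\Phi(\cdot,t)$ is an affine extension of $|F-t|^p$, we get $|F-t|^p\in\mathcal U$.

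Conversely, let $F$ be bounded and Borel, with $|F-t|^p\in\mathcal U$ for every value $t$. By Lemma 4 and the Lipschitz bound, $\Phi$ is jointly upper semicontinuous on $\mathcal P\times J\supset\Gamma$. Theorem 1 gives $\kappa_p(F)=1$.

Now let $p=1$, and let $\alpha,\beta$ be the least and greatest points of $J$. Under the conditions just found, $\Phi(\cdot,\alpha)=\hat F-\alpha$ and $\Phi(\cdot,\beta)=\beta-\hat F$ are both upper semicontinuous. So $\hat F$ is continuous. Conversely, if $F$ is continuous affine, then $|F-t|^p\in\mathcal U$ for all $t$ and all $p$.

(b) By Lemma 1, $F$ is constant on a nonempty relatively open set $V\subset\mathcal P_e$. Choose $\mu\in V$ with $(\mu,F(\mu))\in O$. Convergence in $\bar d$ implies weak convergence, so $F$ is $\bar d$-continuous at $\mu$. Replacing $F$ by $1-F$ if necessary, assume $F(\mu)=0$. By Lemma 6, $\Phi(\rho,0)=m_\rho(E)$ is upper semicontinuous. So $\mathcal K=\{\rho:m_\rho(E)=1\}$ is closed. It is extremal, and $\mathcal K\cap\mathcal P_e=E$.

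Conversely, let $E=\mathcal K\cap\mathcal P_e$ with $\mathcal K$ closed and extremal. Then $I_{\mathcal K}$ is upper semicontinuous and convex, so $F\in\mathcal U$. By Lemma 4, $\Phi(\rho,0)=m_\rho(E)$ is upper semicontinuous. By the same lemma, $(\rho,1)\in\Gamma$ forces $m_\rho(E)=1$, and hence $\Phi(\rho,1)=0$. Thus $\Phi^*=\Phi$ on $\Gamma\subset\mathcal P\times\{0,1\}$, and Theorem 1 applies. The complementary case follows on replacing $F$ by $1-F$. ∎

For $0<w<1$ put

$$\gamma_p(w)=1-w+w^{1-p}(1-w)^p.$$

As $w\to0$, this tends to $2$ if $p=1$, and to $\infty$ if $p>1$.

**PROOF OF THEOREM 4.** The cases are exhaustive by Lemma 4. Each is preserved by adding a block average, and $\kappa_p(-F)=\kappa_p(F)$. So the upper bounds follow from Theorems 2 and 3(a).

Suppose now that $\kappa_p^*(F)=C<\infty$. Then $F$ is bounded and Borel. We show that $F$ or $-F$ is in $\mathcal U$, and that $C\ge\gamma_p(w)$ for all $w$ unless both are. This gives all the lower bounds. Define on $\Gamma$

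$$u(\rho,t)=t-\hat F(\rho).$$

*Step 1: $u$ is continuous at each of its zeros.* For a block average $G$, the closure of the graph of $F+G$ is the image of $\Gamma$ under $(\rho,t)\mapsto(\rho,t+G(\rho))$. Put

$$\Phi_G(\rho,t)=\int|F(\nu)+G(\nu)-t-G(\rho)|^p\,dm_\rho(\nu).$$

Theorem 1, applied to $F+G$, gives

$$\limsup_k\Phi_G(z_k)\le C\,\Phi_G(z)\qquad\text{whenever }z_k\to z\text{ in }\Gamma.\tag{3}$$

Let $z=(\sigma,t)$. Choose functions $g_i(X^i)\to-F(\nu_x)$ in $L^p(\sigma)$, and put $G_i(\nu)=E_\nu g_i$. By Jensen's inequality, $G_i\to-F$ in $L^p(m_\sigma)$. Consequently

$$G_i(\sigma)\to-\hat F(\sigma),\qquad\Phi_{G_i}(z)\to|u(z)|^p.\tag{4}$$

Jensen's inequality also gives $\Phi_G\ge|u|^p$ for every $G$. So (3) and (4) yield $\limsup|u(z_k)|^p\le C|u(z)|^p$, which proves Step 1.

*Step 2: $u$ does not take both signs.* Suppose $u(\rho_1,t_1)=c_1>0$ and $u(\rho_2,t_2)=-c_2<0$. Choose ergodic sources with $(\mu_k,F(\mu_k))\to(\rho_1,t_1)$ and $(\nu_k,F(\nu_k))\to(\rho_2,t_2)$. We claim that

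$$\text{if }(\sigma_k,y_k)\to(\sigma,y)\text{ in }\Gamma\text{ and }\hat F(\sigma_k)\to\hat F(\sigma)+c\text{ with }c\ne0,\text{ then }u(\sigma,y)\text{ has the sign of }c.\tag{5}$$

By the symmetry between $F$ and $-F$, we may assume $c>0$. Step 1 excludes $u(\sigma,y)=0$, so suppose $u(\sigma,y)<0$. Consider

$$\Sigma_k=\{(s,v)\in[0,1]\times R:((1-s)\mu_k+s\sigma_k,\,v)\in\Gamma\}.$$

This set is compact, and by Lemma 5 its section over each $s$ is a nonempty interval. Hence it is connected. For large $k$, the continuous function

$$(s,v)\mapsto v-(1-s)\hat F(\rho_1)-s\hat F(\sigma)$$

is positive at $(0,F(\mu_k))\in\Sigma_k$ and negative at $(1,y_k)\in\Sigma_k$. So it vanishes at some $(s_k,v_k)\in\Sigma_k$. Pass to a subsequence with $(s_k,v_k)\to(s,v)$. The points $((1-s_k)\mu_k+s_k\sigma_k,v_k)$ of $\Gamma$ then converge to $((1-s)\rho_1+s\sigma,v)$, which is a zero of $u$. But the values of $u$ at these points tend to $-(1-s)c_1-sc<0$. This contradicts Step 1 and proves (5).

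Now fix $s\in(0,1)$ with $(1-s)c_1<sc_2$, and put $\sigma=(1-s)\rho_1+s\rho_2$. Choose $y_{kl}$ in the fiber over $(1-s)\mu_k+s\nu_l$, and let $y_k$ be a limit point of $y_{kl}$ as $l\to\infty$. Passing to a subsequence, assume $y_k\to y$.

The points $((1-s)\mu_k+s\rho_2,y_k)$ lie in $\Gamma$ and tend to $(\sigma,y)$. They satisfy the hypothesis of (5) with $c=(1-s)c_1>0$. Next choose $l(k)\ge k$ with $y_{k,l(k)}-y_k\to0$. The points $((1-s)\mu_k+s\nu_{l(k)},y_{k,l(k)})$ also tend to $(\sigma,y)$. They satisfy the hypothesis of (5) with $c=(1-s)c_1-sc_2<0$. So $u(\sigma,y)$ is both positive and negative, which is absurd.

By Step 2 and Lemma 4, $F$ or $-F$ is in $\mathcal U$.

*Step 3: if $F\in\mathcal U$ and $-F\notin\mathcal U$, then $C\ge\gamma_p(w)$ for $0<w<1$.* By Lemma 4 there is $(\rho,t)\in\Gamma$ with $c=\hat F(\rho)-t>0$. We may take $t$ to be the least point of its fiber. Choose ergodic $\mu_k\to\rho$ with $F(\mu_k)\to t$, and put

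$$\sigma_{jk}=(1-w)\mu_j+w\mu_k,\qquad\sigma_j=(1-w)\mu_j+w\rho.$$

Choose $t_{jk}$ in the fiber over $\sigma_{jk}$. For each $j$, let $t_j$ be a limit point of $t_{jk}$ as $k\to\infty$, so that $(\sigma_j,t_j)\in\Gamma$.

Lemma 4 gives $t_{jk}\le\hat F(\sigma_{jk})$, whence $t_j\le(1-w)F(\mu_j)+wt$. Every limit point of $\{t_j\}$ is therefore at most $t$, and it lies in the fiber over $\rho$. By the choice of $t$, we have $t_j\to t$. Thus

$$v_j:=\hat F(\sigma_j)-t_j\to wc.$$

Fix $j$, and apply (3) along a subsequence with $(\sigma_{jk},t_{jk})\to(\sigma_j,t_j)$. For every block average $G$ this gives

$$(1-w)\,|F(\mu_j)+G(\mu_j)-t_j-G(\sigma_j)|^p+w\,|t+G(\rho)-t_j-G(\sigma_j)|^p\le C\,\Phi_G(\sigma_j,t_j).$$

Take $G=G_i\to-F$ in $L^p(m_{\sigma_j})$, as in Step 1. Since $m_{\sigma_j}=(1-w)\delta_{\mu_j}+wm_\rho$, we have $G_i(\mu_j)\to-F(\mu_j)$ and $G_i(\rho)\to-\hat F(\rho)$. Together with (4), this yields

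$$(1-w)|v_j|^p+w|v_j-c|^p\le C|v_j|^p.$$

Let $j\to\infty$ and divide by $(wc)^p$. We get $\gamma_p(w)\le C$. ∎

**PROOF OF THEOREM 5.** The entropy is upper semicontinuous and affine on $\mathcal P$. We first show that

$$\Gamma=\{(\rho,t):0\le t\le H(\rho)\}.$$

Upper semicontinuity gives one inclusion. For the other, periodic approximation gives $(\rho,0)\in\Gamma$. Let $\lambda$ be the uniform memoryless source, and consider the Markov source of order $k-1$ having the same $k$-block law as $(1-1/k)\rho+(1/k)\lambda$. It has positive transition probabilities, so it is ergodic. Its entropy is at least $(1-1/k)H(\rho)$, and it tends to $\rho$ as $k\to\infty$. Hence $(\rho,H(\rho))\in\Gamma$, and Lemma 5 supplies the intermediate values. Applied to ergodic $\rho$, this argument also shows that the points of $\Gamma_e$ belonging to Markov sources with positive transition probabilities are dense in $\Gamma$.

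(a) The set $\Gamma$ is convex and contains $(\lambda,\log a)$, so its points with $t>0$ form a dense open subset. Any nonempty open $V\subset\Gamma$ therefore contains a point $(\mu,h)$ with $\mu$ ergodic and $h=H(\mu)>0$. For small $w$ it also contains $z=(\mu,(1-w)h)$, and $\Phi(z)=(wh)^p$.

Let $\tau_k\to\mu$ be periodic ergodic sources. The points $z_k=((1-w)\mu+w\tau_k,(1-w)h)$ lie in $\Gamma$ and tend to $z$. Moreover,

$$\Phi(z_k)=(1-w)(wh)^p+w((1-w)h)^p=\gamma_p(w)\,\Phi(z).$$

So if $C<\lim_{w\to0}\gamma_p(w)$, the inequality $\Phi^*\le C\Phi$ fails somewhere in $V$. By Lemma 2(c), each $D(N,C)$ with such a $C$ is nowhere dense. By Lemma 2(b) and Baire's theorem, some point of $\Gamma_e$ lies outside all these sets with $C\ge1$ rational. The corresponding source satisfies (a).

(b) Put $h=\log a$. Let $\nu$ be memoryless with $H(\nu)=h/2$, and let $\tau_k\to\nu$ be periodic ergodic sources. The points

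$$z=\big(\tfrac12(\nu+\lambda),\tfrac h2\big),\qquad z_k=\big(\tfrac12(\tau_k+\lambda),\tfrac h2\big)$$

lie in $\Gamma$, and $z_k\to z$. We have $\Phi(z)=h/4$ and $\Phi(z_k)=h/2$.

By Lemma 2(a), choose $n\ge N$ with $R_n(z)<h/4+\varepsilon$. By continuity, choose $k$ with $R_n(z_k)<h/4+\varepsilon$. By Lemma 2(a) again, choose $m>n$ with $R_m(z_k)>h/2-\varepsilon$. The last two inequalities persist in a neighborhood of $z_k$. That neighborhood contains a point $(\mu,H(\mu))$ with $\mu$ a Markov source of the required kind, which proves (b).

The values of $\kappa_p(H)$ follow from (a) and Theorem 2. ∎
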